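\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ent}{\texttt{ent}}
\newcommand{\cw}{\texttt{cw}}
\newcommand{\bad}{\texttt{bad}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Rel}{\textsc{Relevant}_{\textsc{DT}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Feature Relevancy in Decision Trees: One Test per Leaf}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature is \emph{relevant} for a prediction if it occurs in a minimal set of features whose values force that prediction. Capdevielle and Cifuentes proved that relevancy can be decided in time $O(|X||T|^2)$ for a multi-class decision tree $T$ over a set $X$ of categorical and numerical features. We give a short, self-contained proof that uses no CNF encoding, hypergraph or duality theorem. It rests on a single tree traversal, which is run once to obtain a candidate set of features from each leaf, and then once on each candidate to test it. The same proof gives the better bound $O(|T|(|X|+|T|))$, within which all relevant features can also be listed.
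\end{abstract}

\section{Introduction}

A classifier's answer on an input can be explained by a \emph{sufficient reason}: a minimal set of features whose values already force the answer. Even a decision tree may have exponentially many sufficient reasons for one input \cite{audemard}. To learn whether a given feature, perhaps a sensitive one, takes part in any of them, we therefore need a method that does not list them. This is the \emph{relevancy} problem.

Capdevielle and Cifuentes \cite[Theorem 15]{cc} solve it in time $O(|X||T|^2)$ for trees with any number of classes, with categorical and numerical features, and with repeated tests of a feature along a path. We regard this as their main theorem: it is the first result they announce, and the only one of their three theorems that depends on their auxiliary results. Their proof makes the tree Boolean, encodes it as a CNF formula, restricts the formula to the input, and turns the result into a hypergraph. One lemma then identifies sufficient reasons with minimal hitting sets, and another searches for a minimal hitting set through prescribed nodes.

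\paragraph{Our contributions}
We prove the theorem on the tree as given. For a leaf $\ell$, let $A_\ell$ be the set of features on which the input is compatible with $\ell$. Then
\begin{center}
\emph{$x$ is relevant if and only if $A_\ell\cup\{x\}$ forces the prediction\\ for some reachable leaf $\ell$ of another class.}
\end{center}
Each direction takes two or three sentences, and the traversal that finds these leaves also tests whether a set forces the prediction. No translation has to be justified and no family of sets has to be minimized. Numerical features, several classes and unreachable leaves need no separate treatment.

Testing on the tree is also faster: Theorem~\ref{thm:main} gives time $O(|T|(|X|+|T|))$, and Corollary~\ref{cor:all} finds all relevant features in that time. This is the bound stated for Boolean trees in \cite[Proposition 3]{audemard}. A footnote in \cite{cc} doubts that the algorithm of \cite{audemard} attains it. Our result shows that the bound itself is valid, for the more general trees as well.

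\paragraph{Related work}
Tractability of relevancy for trees is due to Audemard et al.\ \cite{audemard} and Huang et al.\ \cite{huang21}. The argument of \cite{huang21} is the shortest earlier one that we know. It allows real-valued features, and assumes that every path is consistent. It converts the tree to an explanation graph, shows that explanations are preserved, and enumerates the contrastive explanations (the minimal sets of features whose modification can change the prediction). It then invokes the hitting set duality of \cite{ignatiev} to conclude that these cover the same features as the sufficient reasons. Our proof of Theorem~\ref{thm:main} needs none of these steps. Recently, Huang and van Bremen \cite{hvb} used a test for a zero importance score that amounts to a relevancy test; it compares two minimized set families extracted from the leaves.

Our ingredients have clear precedents. Propagating boxes through a tree is standard in robustness verification \cite{chen}, and a linear-time test of whether a set forces the prediction appears in \cite{huang21}. Certifying the relevancy of $x$ by a set that forces the prediction with $x$ but not without it is an idea found in \cite{huang23}. The complements of the sets $A_\ell$ are the disagreement sets of \cite{hvb}, and they underlie \cite{audemard,cc,huang21} too. Translated into hypergraph language, our criterion is the one-node case of the observation behind \cite[Lemma 12]{cc}. What we add is to prove and evaluate it directly on the tree, which removes the intermediate constructions and lowers the running time. None of the cited results is used in our proofs.

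\paragraph{Organization}
Section~\ref{sec:def} fixes notation, Section~\ref{sec:aux} describes the traversal, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:concl} concludes.

\section{Definitions}\label{sec:def}

We work in the setting of \cite{cc}. Each feature $y$ in a finite set $X$ has a nonempty domain $\Dom_y$, which is a finite set if $y$ is \emph{categorical} and a possibly unbounded interval if $y$ is \emph{numerical}. The \emph{entities} are the elements of $\ent(X)=\prod_{y\in X}\Dom_y$, and a \emph{model} $M$ assigns one of finitely many classes to each entity. For $S\subseteq X$, let $\cw(e,S)$ be the set of entities that agree with $e$ on $S$.

\begin{definition}[Reasons and relevancy]
A set $S\subseteq X$ is a \emph{reason} for $M(e)$ if $M$ is constant on $\cw(e,S)$. An inclusion-minimal reason is a \emph{sufficient reason}. A feature is \emph{relevant} for $M(e)$ if some sufficient reason contains it.
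\end{definition}

Clearly $X$ is a reason, supersets of reasons are reasons, and every reason contains a sufficient reason.

\begin{definition}[Decision tree]
A \emph{decision tree} $T$ is a rooted binary tree, with $|T|$ nodes, that carries a class at each leaf and a test ``$y\in D$'' at each internal node. Here $D$ is any subset of $\Dom_y$ if $y$ is categorical, and $D=\{t\in\Dom_y:t\le b\}$ for a threshold $b$ if $y$ is numerical. An entity $e$ descends from the root, going left when $e(y)\in D$ and right otherwise, and $T(e)$ is the class of the leaf it reaches.
\end{definition}

A path may test a feature many times, and its tests may contradict each other.

\begin{definition}[Box]
A \emph{box} is a product $B=\prod_{y\in X}B_y$ of \emph{sides} $B_y\subseteq\Dom_y$, where the sides of numerical features are intervals.
\end{definition}

Both $\ent(X)$ and $\cw(e,S)$ are boxes. So is the set $B^v$ of entities that reach a node $v$, since each test constrains a single feature.

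Splitting a side by a test, and checking a side for membership or emptiness, count as one step. For intervals these take a constant number of comparisons. For categorical sets this convention is implicit in \cite{cc}, whose bounds ignore the size of node labels; Remark~\ref{rem:cost} shows how to do without it.

\section{Auxiliary results}\label{sec:aux}

Fix a tree $T$ and an entity $e$. For a box $B$, define
\[
\bad(B)=\{\ell : \ell\text{ is a leaf whose class is not }T(e),\text{ and }B\cap B^\ell\neq\emptyset\}.
\]
Thus $S$ is a reason for $T(e)$ exactly when $\bad(\cw(e,S))=\emptyset$. The following traversal is our only subroutine.

\begin{lemma}[Pushing a box through a tree]\label{lem:push}
For a nonempty box $B$, the set $\bad(B)$ can be computed in time $O(|X|+|T|)$.
\end{lemma}

\begin{proof}
Search $T$ depth first, keeping the sides of a current box $C$ in an array, with $C=B$ at the root. At a test $y\in D$, enter the left child with $C_y$ replaced by $C_y\cap D$ and the right child with $C_y$ replaced by $C_y\setminus D$. Skip a child if its new side is empty, and restore $C_y$ after each child. By induction on depth, a node $v$ is entered exactly when $B\cap B^v\ne\emptyset$, and then $C=B\cap B^v$. Report the leaves entered whose class is not $T(e)$. Filling the array takes $O(|X|)$ steps and each node takes $O(1)$.
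\end{proof}

\section{Main results}\label{sec:main}

\subsection{Relevant features}

\begin{center}
\fbox{\begin{minipage}{33em}
\textsc{Problem}: $\Rel$

\textsc{Input}: A decision tree $T$ over $X$, together with $e\in\ent(X)$ and $x\in X$.

\textsc{Output}: Whether some sufficient reason for $T(e)$ contains $x$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:main}
$\Rel$ is decidable in time $O(|T|(|X|+|T|))$, and in particular in time $O(|X||T|^2)$.
\end{theorem}

\begin{proof}
Let $L=\bad(\ent(X))$, and for $\ell\in L$ let $A_\ell=\{y\in X: e(y)\in B^\ell_y\}$. Two boxes meet exactly when all their corresponding sides meet, and $B^\ell$ has no empty side. So for $\ell\in L$ and $S\subseteq X$,
\begin{equation}\label{eq:meet}
\ell\in\bad(\cw(e,S))\iff S\subseteq A_\ell .
\end{equation}
In particular, the sets that are not reasons are exactly the subsets of the sets $A_\ell$. We claim that
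\begin{equation}\label{eq:crit}
x\text{ is relevant}\iff A_\ell\cup\{x\}\text{ is a reason for some }\ell\in L .
\end{equation}

Suppose $x$ belongs to a sufficient reason $S$. Then $S\setminus\{x\}$ is not a reason, so it lies in some $A_\ell$. Hence $A_\ell\cup\{x\}$ contains $S$ and is a reason.

Conversely, if $A_\ell\cup\{x\}$ is a reason, it contains a sufficient reason $S$. No subset of $A_\ell$ is a reason, so $x\in S$.

To evaluate \eqref{eq:crit}, run Lemma~\ref{lem:push} on $\ent(X)$. At each $\ell\in L$ the current box is $B^\ell$, from which we read $A_\ell$ in $O(|X|)$ steps. Then run the lemma on $\cw(e,A_\ell\cup\{x\})$ for each $\ell\in L$, and answer yes exactly when some such run returns $\emptyset$. In total there are at most $|T|+1$ runs, of $O(|X|+|T|)$ steps each.
\end{proof}

This completes the proof of \cite[Theorem 15]{cc}. The rest of the section illustrates and supplements it.

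\begin{example}
Let $\Dom_a=[0,10]$ and $\Dom_c=\{p,q,r\}$, and let $T$ be the three-class tree
\begin{center}
\begin{tabular}{l}
if $a\le5$ then (if $c\in\{p\}$ then $1$ else $0_{\ell_1}$)\\
else (if $c\in\{p\}$ then (if $a\le3$ then $0_{\ell_2}$ else $1$) else $2_{\ell_3}$),
\end{tabular}
\end{center}
where subscripts name leaves. For $e(a)=7$ and $e(c)=p$ we have $T(e)=1$. The traversal never enters $\ell_2$, so $L=\{\ell_1,\ell_3\}$, with $A_{\ell_1}=\emptyset$ and $A_{\ell_3}=\{a\}$. The feature $c$ is relevant because $A_{\ell_1}\cup\{c\}=\{c\}$ is a reason. Both candidates for $a$ equal $\{a\}$, which is not a reason. So $a$ is irrelevant, although the path of $e$ tests it twice.
\end{example}

\begin{corollary}\label{cor:all}
All features relevant for $T(e)$ can be listed in time $O(|T|(|X|+|T|))$.
\end{corollary}

\begin{proof}
Call $\ell\in L$ \emph{maximal} if no $m\in L$ has $A_\ell\subsetneq A_m$. If $\ell$ is maximal and $x\notin A_\ell$, then $A_\ell\cup\{x\}$ lies in no $A_m$ and so is a reason. Conversely, if $A_\ell\cup\{x\}$ is a reason, then $x\notin A_m$ for any maximal $m$ with $A_m\supseteq A_\ell$. By \eqref{eq:crit}, the set of relevant features is therefore the union of the sets $X\setminus A_\ell$ over maximal $\ell$.\footnote{These sets are the contrastive explanations, so this recovers the description of the relevant features in \cite{huang21}.}

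Compute all the sets $A_\ell$ as before, and store their sizes. By \eqref{eq:meet}, one run of Lemma~\ref{lem:push} on $\cw(e,A_\ell)$ lists the $m\in L$ with $A_\ell\subseteq A_m$, and $\ell$ is maximal exactly when all of them have $|A_m|=|A_\ell|$. This test and the update of the union take $O(|X|+|T|)$ steps per leaf.
\end{proof}

\begin{remark}[Large categorical domains]\label{rem:cost}
Suppose categorical sets are bit vectors of length at most $d$, and each bit operation is charged. Only the first run, on $\ent(X)$, has to split sides. Let it mark the nodes it enters. For a marked node $v$, the box $B^v$ is nonempty, so it meets $\cw(e,S)$ exactly when $e(y)\in B^v_y$ for all $y\in S$. A later run can thus walk through marked nodes only, taking the branch of $e$ at tests on $S$ and both branches elsewhere, at constant cost per node. Our bounds then grow by the additive term $O(d(|X|+|T|))$, which is the cost of writing one such vector for each domain and test.
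\end{remark}

\subsection{Necessary and useful features}

The other two theorems of \cite{cc} hold for every model and already have short proofs. We record them for completeness, with essentially the original arguments. Let $e_{x=b}$ be $e$ with the value of $x$ changed to $b$. A feature $x$ is \emph{necessary} for $M(e)$ if every sufficient reason contains it, and \emph{useful} for $M$ if $M(e)\ne M(e_{x=b})$ for some $e$ and $b$.

\begin{proposition}[{\cite[Theorems 18 and 22]{cc}}]
A feature $x$ is necessary for $M(e)$ exactly when $M(e)\neq M(e_{x=b})$ for some $b\in\Dom_x$. Moreover, being useful, being necessary for some entity, and being relevant for some entity are equivalent.
\end{proposition}

\begin{proof}
Both sides of the first assertion say that $X\setminus\{x\}$ is not a reason. Hence a useful feature is necessary for some entity, and then it is relevant for that entity, as sufficient reasons exist. If $x$ is not useful and $S$ is a reason for $M(e)$, every $z\in\cw(e,S\setminus\{x\})$ has $M(z)=M(z_{x=e(x)})=M(e)$. So $S\setminus\{x\}$ is also a reason, and no sufficient reason contains $x$.
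\end{proof}

\section{Conclusions}\label{sec:concl}

Relevancy in a decision tree comes down to one test per leaf, and a single traversal both produces and performs these tests. This proves the theorem of \cite{cc} in full and improves its bound by a factor of order $\min\{|X|,|T|\}$. The proof of \eqref{eq:crit} uses only that the entities outside the class of $e$ form a union of nonempty boxes, so the criterion holds for any model described in that way. It gives no polynomial bound for decision diagrams, whose paths may define exponentially many boxes.

\end{document}
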